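# Imitating Local Fluctuations by Abrupt Changes in the Presence of Autocorrelated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A series whose mean wanders can be described by many small abrupt changes or, as in the DeCAFS model, by a random walk. We ask when data can decide between these descriptions. For a random walk sampled at $n$ points of the unit interval with independent noise, order $n^{4/7}$ changes are necessary and sufficient to imitate it so that no test can tell the difference. If the noise is AR(1) with correlation length $n^a$, this number passes through four phases: its exponent falls to $4/11$, rises again, is discontinuous at $a=1/2$, and reaches one at $a=3/4$. For autocorrelation bounded away from one, we also find, up to constants, the smallest difference in random walk variance that can be resolved when $m$ arbitrary changes are allowed for and $k\le m$ are present. We give a confidence interval that attains this without knowing $k$ or the noise parameters. In particular, under in-fill asymptotics the random walk variance can be estimated consistently if and only if $m=o(\sqrt{n\log n})$.

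## 1 Introduction

Most methods for detecting changes in mean treat the mean as constant between changepoints (e.g. Killick et al. 2012, Fryzlewicz 2014). On real data they often return far more changes than an analyst expects. Romano et al. (2022) show this for well-log data, and explain it by local fluctuations in the mean and autocorrelation in the noise. Their method, DeCAFS, models these by a random walk and an AR(1) process, and finds far fewer changes.

The same data admit another explanation. The rock may consist of many thin strata, so that the apparent fluctuations are themselves abrupt changes. With $n-1$ changes this explanation fits any signal, but with few changes it can be refuted. How many abrupt changes does it take to imitate a random walk, and how does the answer depend on the autocorrelation?

Romano et al. (2022) study two in-fill regimes, with correlation lengths of order $1$ and $n$. We answer the question for both, and for the correlation lengths $n^a$, $a\ne1/2$, in between. In the first regime the answer is $n^{4/7}$, although a typical change is too small to detect once there are many more than $n^{1/2}$ of them. Moderate autocorrelation makes imitation easier and strong autocorrelation makes it harder. The same ideas give the optimal accuracy for the random walk variance, which DeCAFS needs as an input.

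The confusion between breaks and random walks goes back at least to Perron (1989). Nyblom & Mäkeläinen (1983) test for a random walk component without breaks, and Busetti & Harvey (2001) do so with a fixed number of breaks. Gloter & Jacod (2001) give the optimal rate for estimating its variance with noise but no jumps, and Jacod & Reiss (2014) with jumps but no noise. Carpentier et al. (2021) determine when the small jumps of a given Lévy process look Gaussian. By comparison, we optimise over all step functions, and our imitations have dependent increments.

The closest results are for sparse Gaussian sequences. Comminges et al. (2021) and Kotekal & Gao (2024) obtain the minimax rate for the noise variance from the empirical characteristic function. Wang et al. (2026) use constraints on this function to obtain adaptive intervals for the null mean. Our tests build on these ideas. Our lower bounds use moment matching (Lepski et al. 1999, Cai & Low 2011), and a device of Jacod & Reiss (2014) in which a signed measure is made positive by adding a common measure under both hypotheses. Lower bounds for sequences do not transfer directly, because a step function has to match a random walk at all scales at once.

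Section 2 sets out the problem and Section 3 constructs the basic imitation. Section 4 gives the confidence interval, and Section 5 contains the main results. Proofs are in the Supplementary Material.

## 2 Modelling Fluctuations and Abrupt Changes

### 2.1 Model

We use the regression form of the model of Romano et al. (2022). For $t=1,\ldots,n$,
$$y_t=f_t+\tilde\eta_t+\epsilon_t,\qquad \tilde\eta_t=\eta_1+\cdots+\eta_t .$$
The $\eta_t$ are IID $\mathcal N(0,\sigma_\eta^2)$. Independently, $\epsilon_t=\phi\epsilon_{t-1}+\nu_t$ is a stationary Gaussian AR(1) process with $0\le\phi<1$ and innovation variance $\sigma_\nu^2>0$. Its covariance matrix, $\Sigma_{\mathsf{AR}}$, has eigenvalues between $\sigma_\nu^2/(1+\phi)^2$ and $\sigma_\nu^2/(1-\phi)^2$.

Let $\mathcal F_m$ be the set of $f\in\mathbb R^n$ for which at most $m$ of the changes $\delta_t=f_t-f_{t-1}$, $t\ge2$, are non-zero. Their sizes and spacings are unrestricted. Write
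$$q=\sigma_\eta^2/\sigma_\nu^2,\qquad \ell=1/(1-\phi),$$
and call $\ell$ the correlation length. For given $\sigma_\nu$ and $\phi$, let $P_{q,f}$ be the law of $y_{1:n}$, and $P_{q,\Pi}$ its mixture over a prior $\Pi$ for $f$. We use $\mathrm{TV}$ for total variation distance, $\asymp$ for equality up to constant factors, and $c,C$ for positive constants that may change between lines.

### 2.2 The Imitation Number

**Definition 1.** Let $q$, $\sigma_\nu$ and $\phi$ depend on $n$. A sequence $m_n^*$ is the *imitation number* if the following both hold.

(i) Whenever $m/m_n^*\to\infty$, there are priors $\Pi$ on $\mathcal F_m$ with $\mathrm{TV}(P_{0,\Pi},P_{q,0})\to0$.

(ii) Whenever $m/m_n^*\to0$, there are tests, possibly randomised, of $\{P_{0,f}:f\in\mathcal F_m\}$ against $P_{q,0}$ with size tending to 0 and power tending to 1.

This determines $m_n^*$ up to constant factors.

## 3 Constructing an Imitation

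We imitate a walk with step variance $\Delta$ independently on blocks of length $h\ge2$. Put $s^2=h\Delta$, draw the total increment $\xi\sim\mathcal N(0,s^2)$, and set $j=1+\lfloor\xi^2/(3s^2)\rfloor$. Take $J=9j+2$ change sizes $x_1,\ldots,x_J$, consisting of

- $8j$ copies of $\xi/(6j)$;
- $j$ copies of $-\xi/(3j)$;
- the two values $\pm\{s^2/2-\xi^2/(6j)\}^{1/2}$.

Place them at independent uniform positions $V_i\in\{1,\ldots,h\}$. The vector of increments in the block is $d=\sum_i x_ie_{V_i}$, where $e_t$ is the $t$th coordinate vector.

**Proposition 1.** *The entries of $d$ sum to $\xi$. Given $\xi$, the vector $d$ has the same moments up to order three as a $\mathcal N(0,\Delta I_h)$ vector conditioned to sum to $\xi$. Also $J\le11+3\xi^2/s^2$, so $\mathrm E(J)\le14$.*

The intuition for the exponent $4/7$ is as follows. With $M$ blocks and unit white noise, the signal-to-noise ratio within a block is of order $\Delta n^2/M^2$. Only fourth and higher moments differ, so each block contributes the fourth power of this ratio to the $\chi^2$ divergence. The total is small when $M\gg(n^2\Delta)^{4/7}$. We should not expect to match fourth moments too, since by Kolmogorov's criterion a process with the fourth moments of Brownian motion is continuous.

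## 4 Robust Estimation of the Random Walk Variance

Romano et al. (2022) fit their parameters to robust variances of differences at a fixed number of lags. To resolve a small $\sigma_\eta^2$ we need averages over longer windows, as in pre-averaging (Jacod et al. 2009). For $h$ a power of two, let $M_h=\lfloor n/(2h)\rfloor$ and
$$Z^h_j=\frac1{\sqrt h}\Big(\sum_{t=(2j-1)h+1}^{2jh}y_t-\sum_{t=(2j-2)h+1}^{(2j-1)h}y_t\Big),\qquad j=1,\ldots,M_h .$$
Each change affects the mean of at most one of these contrasts. Their common variance has the form
$$v_h=\tfrac13(2h^2+1)\sigma_\eta^2+A\,g_h(\phi),\qquad A=2\sigma_\nu^2/(1+\phi),\tag{1}$$
with $g_1(\phi)=1$ and $g_2(\phi)=(1+\phi)(2+\phi)/2$.

Given $Z_1,\ldots,Z_M$, let $\hat\psi(\omega)=M^{-1}\sum_j\cos(\omega Z_j)$. For a candidate variance $w>0$ and a tolerance $\tau>0$, define
$$D_w(\omega)=1-e^{w\omega^2/2}\hat\psi(\omega),\qquad K_w(\omega)=2D_w(\omega)-\tfrac12D_w(2\omega),\qquad r_w(\omega)=3\tau e^{4w\omega^2}.$$
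At the true variance, $D_w$ and $K_w$ estimate bounded versions of the second and fourth moments of the means. Sparsity forces an inequality between these. So let $\mathcal V(\tau)$ be the set of $w$ such that, for all $\omega\in\{2^i:i\in\mathbb Z\}$,
$$-r_w\le D_w\le r_w+\sqrt{(m/M)\max\{K_w+r_w,0\}} .\tag{2}$$

**Proposition 2.** *There are absolute constants $c_*,C$ with the following property. Let $Z$ be Gaussian, with all variances equal to $v$, covariance matrix at most $\Lambda vI$, and at most $k\le m$ non-zero means. Suppose $\tau\le c_*$ and $m\le c_*M$. Then, with probability at least $1-C\Lambda/(M\tau^2)$, we have $v\in\mathcal V(\tau)\subset[v/2,2v]$ and*
$$\sup_{w\in\mathcal V(\tau)}|w-v|\le Cv\,\frac{\sqrt{(m/M+\tau)(k/M+\tau)}}{\log\{e+k/(M\tau)\}} .$$

Write $\mathcal V_h(\tau)$ for this set computed from $Z^h$. Fix $\alpha\in(0,1)$ and a bound $\bar\phi<1$ on the autocorrelation. Our procedure uses constants $C_0,C_1,C_2$ that depend only on $\alpha$ and $\bar\phi$.

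**Algorithm 1.**

1. Let $H$ be the largest power of two with $M_H\ge C_1(m+1)$. For $h=1,2,4,\ldots,H$ set $\tilde v_h=\inf\mathcal V_h(c_*)$.
2. Let $\hat h$ be the first such $h$ with $\tilde v_h\ge C_2\tilde v_1$, or $H$ if there is none.
3. Keep the parameters $(\sigma_\eta^2,\sigma_\nu^2,\phi)$, with $\phi\le\bar\phi$, for which (1) lies in $\mathcal V_h(C_0/\sqrt{M_h})$ for each $h\in\{1,2,\hat h\}$.
4. Return the smallest interval $\mathcal I$ containing the retained values of $\sigma_\eta^2$.

## 5 Theoretical Properties

We begin with autocorrelation bounded away from one. Define
$$R(q,m,k)=\frac{N\sqrt{(m+\sqrt N)(k+\sqrt N)}}{n^2\log(e+k/\sqrt N)},\qquad N=1+m+n\sqrt q .$$

**Theorem 1.** *There are constants $c_0,c,C>0$, depending only on $\alpha$ and $\bar\phi$, such that the following hold whenever $0\le k\le m\le c_0n-1$, $\phi\le\bar\phi$ and $q\le1$.*

*(i) For every $f\in\mathcal F_k$, with probability at least $1-\alpha$ the interval $\mathcal I$ contains $\sigma_\eta^2$ and has length at most $C\sigma_\nu^2R(q,m,k)$. The coverage statement also holds for $q>1$.*

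*(ii) If $0<\Delta\le cR(q,m,k)$, there are priors $\Pi_0$ on $\mathcal F_m$ and $\Pi_1$ on $\mathcal F_k$ with $\mathrm{TV}(P_{q,\Pi_0},P_{q+\Delta,\Pi_1})\le\alpha$.*

The interval does not use $k$, $\sigma_\nu$ or $\phi$, whereas the lower bound applies even if they are known. The two parts match in the following sense.

**Corollary 1.** *In this setting, consider testing $\{P_{q,f}:f\in\mathcal F_m\}$ against $\{P_{q+\Delta,f}:f\in\mathcal F_k\}$, where $q+\Delta\le1$. If $\Delta\le cR(q,m,k)$, the two error probabilities of any test sum to at least $1-\alpha$. If $\Delta\ge C'R(q,m,k)$, for a constant $C'(\alpha,\bar\phi)$, the test that rejects when $q\sigma_\nu^2\notin\mathcal I$ has both at most $\alpha$.*

Taking $q=0$ and $m\ge1$ gives the weakest fluctuations that $m$ changes cannot explain. If the fluctuating signal has at most $\sqrt m$ changes of its own, the boundary is $m^{7/4}/n^2$. If it has $m$ changes, these can mask the fluctuations, and the boundary rises to $m^2/\{n^2\log(e+m)\}$.

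Three known rates appear as special cases. For $m=0$ we recover the classical detection boundary $n^{-2}$ and, when $q\asymp1/n$, the relative error $n^{-1/4}$ of Gloter & Jacod (2001). For $q\asymp1$ and $k=m$ we recover the sparse sequence rate of Comminges et al. (2021).

We now turn to in-fill asymptotics, under the following condition.

- (C) For constants $c_\eta,c_\nu>0$ and $a\in[0,1]$, we have $\sigma_\eta^2=c_\eta/n$, $\sigma_\nu^2=c_\nu(1-\phi^2)$ and $\ell\asymp n^a$.

The two regimes of Romano et al. (2022) have $a=0$ and $a=1$.

**Corollary 2.** *Assume (C) with $\phi\le\bar\phi$, and let $m\le c_0n-1$. The optimal rate, in probability and uniformly over $\mathcal F_m$, for estimating $c_\eta$ is*
$$\frac{m+n^{1/4}}{\sqrt n\,\log(e+mn^{-1/4})}\quad\text{if }m\le\sqrt n,\qquad\frac{m^2}{n\log n}\quad\text{if }m>\sqrt n .$$
*In particular, consistent estimation is possible if and only if $m=o(\sqrt{n\log n})$.*

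Our last result lets the autocorrelation grow. As in Definition 1, the noise parameters are now known.

**Theorem 2.** *Under (C) the imitation number is*
$$m_n^*=\begin{cases}n^{4(1-a)/7}, & 0\le a\le 4/11,\\[2pt] n^{(4+3a)/14}/\sqrt{\log n}, & 4/11<a<1/2,\\[2pt] n^{2a-1/2}, & 1/2<a<3/4,\\[2pt] n, & 3/4\le a\le1 .\end{cases}$$

The phases arise because autocorrelation hides the level of the signal but exposes its increments. In the first phase only the level matters, so autocorrelation makes imitation easier. In the second, the changes of Section 3 would be visible in the lag-1 differences, and each must be broken into smaller, randomly placed changes.

At $a=1/2$ the contribution of the walk to the variance of the differences becomes detectable. The imitation must then reproduce the quadratic variation of the walk, and the exponent jumps from $11/28$ to $1/2$. From $a=3/4$ onwards, a change is needed at a positive fraction of all time points.

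## 6 Discussion

Local fluctuations and abrupt changes can be separated even when a typical change is invisible. For bounded correlation length, a random walk can be distinguished from any step function with $o(n^{4/7})$ changes. Estimating its variance among arbitrary changes is harder, and is impossible once their number reaches order $\sqrt{n\log n}$.

Our results concern orders of magnitude, and we have not calibrated Algorithm 1 numerically. Its validity relies on Gaussian noise. Theorem 2 leaves out the point $a=1/2$, and its tests use the noise parameters. If these are unknown the imitations remain valid, and Theorem 1 shows that nothing is lost for $a=0$. For $a>0$ fewer changes may then suffice.

---

# SUPPLEMENTARY MATERIAL

## A Proof of Proposition 1

Direct calculation gives $\sum x_i=\xi$, $\sum x_i^2=s^2$ and $\sum x_i^3=0$. Given $\xi$, the $r$th cumulant of $d$ is $\sum x_i^r$ times that of $e_{V_1}$. So $d$ has mean $\xi\mathbf 1/h$, covariance $\Delta(I-\mathbf 1\mathbf 1^T/h)$ and third cumulant zero, as does the conditioned Gaussian. The bound on $J$ follows from the definition of $j$. $\square$

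## B Proof of Proposition 2

Let $\theta_j=\mathrm E(Z_j)$ and $\psi_0(\omega)=M^{-1}\sum_j\cos(\omega\theta_j)$. The gradient of $\hat\psi(\omega)$ in $Z$ has squared length at most $\omega^2/M$. So, using the Gaussian Poincaré inequality,
$$\mathrm E\hat\psi(\omega)=e^{-v\omega^2/2}\psi_0(\omega),\qquad\mathrm{Var}\,\hat\psi(\omega)\le\Lambda v\omega^2/M.\tag{3}$$
The sum of $v\omega^2e^{-v\omega^2}$ over dyadic $\omega$ is bounded by an absolute constant. By Chebyshev's inequality, with the stated probability, $|\hat\psi-\mathrm E\hat\psi|\le\tau e^{v\omega^2/2}$ at all dyadic $\omega$. We work on this event, on which, for all $w$,
$$\big|D_w(\omega)-1+e^{(w-v)\omega^2/2}\psi_0(\omega)\big|\le\tau e^{(v+w)\omega^2/2}.\tag{4}$$

Put $u_j=1-\cos(\omega\theta_j)$, so that $u_j^2=2u_j-\frac12\{1-\cos(2\omega\theta_j)\}$. Using bars for averages over $j$, (4) gives $|D_v-\bar u|\le r_v$ and $|K_v-\overline{u^2}|\le r_v$. By Cauchy–Schwarz, $0\le\bar u\le\{(m/M)\overline{u^2}\}^{1/2}$. Hence $v\in\mathcal V(\tau)$.

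Now take $w\in\mathcal V(\tau)$. Let $\bar v=\max(v,w)$, $b=e\tau+k/M$ and $\lambda=\frac14\log(b/\tau)\ge\frac14$. Choose a dyadic $\omega$ with $\lambda/4<\bar v\omega^2\le\lambda$. Then the right side of (4) is at most $b$ at both $\omega$ and $2\omega$. Also $r_w(\omega)\le3b$ and $1-2b\le\psi_0\le1$. Put $x=(v-w)\omega^2/2$.

If $x<0$, the first inequality in (2) gives $e^{|x|}(1-2b)\le1+4b$, so $|x|\le Cb$.

If $x\ge0$, let $\zeta=1-e^{-x}$. Then $\zeta-b\le D_w(\omega)\le\zeta+3b$ and $D_w(2\omega)\ge1-(1-\zeta)^4-b$. Since
$$2\zeta-\tfrac12\{1-(1-\zeta)^4\}\le3\zeta^2,\tag{5}$$
we have $K_w\le3\zeta^2+7b$. The second inequality in (2) gives $\zeta\le4b+\{(m/M)(3\zeta^2+10b)\}^{1/2}$. If $m/M\le1/12$, this implies $\zeta\le8b+2(10bm/M)^{1/2}$.

In both cases, for $c_*$ small enough, $|x|\le C\{b(b+m/M)\}^{1/2}$, and so $|v-w|\le8\bar v|x|/\lambda\le\bar v/2$. Both remaining claims follow. $\square$

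## C Proof of Theorem 1 and its Corollaries

Write $R=N^2\rho(N)/n^2$, where
$$\rho(M)=M^{-1/2}(1+m/\sqrt M)^{1/2}F(k/\sqrt M),\qquad F(x)=\sqrt{1+x}/\log(e+x).$$
The function $F$ is increasing, because $(e+x)\log(e+x)\ge2(1+x)$. Hence $\sqrt M\rho(M)$ is non-increasing. Also, $\rho(M)$ changes by a bounded factor when $M$ does.

### C.1 Proof of part (i)

The weight vectors of the contrasts at a given scale are orthogonal with squared length 2. The walk contributes independently to each contrast. The eigenvalue bounds for $\Sigma_{\mathsf{AR}}$ thus give $v_h\asymp\sigma_\nu^2(1+qh^2)$, and Proposition 2 applies with $\Lambda=4/(1-\bar\phi)^2$.

We first show that three variances determine $\sigma_\eta^2$ stably. We have $2(1-\phi)g_h(\phi)=\sum_ib_i\phi^{|i|}$, where $b_i$ is the inner product of a weight vector with its shift by $i$, so $|b_i|\le2$. Hence $g_h$ and its derivative are bounded on $[0,\bar\phi]$, uniformly in $h$.

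Take a second set of parameters, marked by primes, and let
$$z=|\sigma_\eta^2-\sigma_\eta'^2|+|v_1-v_1'|+|v_2-v_2'|.$$
By (1), $|A-A'|\le z$ and $|Ag_2(\phi)-A'g_2(\phi')|\le3z$. As $g_2\le3$ and its derivative is at least $3/2$, we get $A|\phi-\phi'|\le4z$. So $|Ag_h(\phi)-A'g_h(\phi')|\le Cz$ for all $h$. Using (1) again, there is an $h_0(\bar\phi)\ge2$ such that
$$h^2|\sigma_\eta^2-\sigma_\eta'^2|\le C\big(|v_1-v_1'|+|v_2-v_2'|+|v_h-v_h'|\big)\quad\text{for }h\ge h_0.\tag{6}$$

Next we locate $\hat h$. Outside an event of probability at most $\sum_{h\le H}C/M_h\le C/C_1$, every $\tilde v_h$ is within a factor 2 of $v_h$. Then $\tilde v_h/\tilde v_1$ is within a factor $B=B(\bar\phi)$ of $1+\tilde qh^2$, where $\tilde q=q/(1+q)$. With $C_2=B(1+h_0^2)$ this gives
$$\min\{H,h_0\tilde q^{-1/2}\}\le\hat h\le\min\{H,2(BC_2/\tilde q)^{1/2}\}.$$
This range is deterministic, and the number of powers of two in it is bounded in terms of $\bar\phi$.

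Choose $C_0$ so that the failure probabilities in Proposition 2, with $\tau=C_0/\sqrt{M_h}$, sum to at most $\alpha/2$ over these scales and $h=1,2$. Then choose $C_1$ so that the conditions of that proposition hold for all $h\le H$ and $C/C_1\le\alpha/2$. Finally choose $c_0$ so that $H\ge h_0$. With probability at least $1-\alpha$, the true parameters are then retained.

On the same event, if $q\le1$, we have $\hat h\asymp n/N$, $M_{\hat h}\asymp N$ and $v_1,v_2,v_{\hat h}\le C\sigma_\nu^2$. As $\rho$ is decreasing, Proposition 2 bounds the right side of (6) by $C\sigma_\nu^2\rho(N)$ for all retained parameters. This gives the length. $\square$

### C.2 Two lemmas

Let $G$ be a centred Gaussian law on a finite-dimensional space, with density $g$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm defined by its precision matrix. For a signed measure $\Xi$, let $\|\Xi\|_r$ be the norm of its $r$th moment tensor, so that
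$$\|\Xi\|_r^2=\iint\langle x,x'\rangle^r\,d\Xi\,d\Xi,\qquad\|\Xi\|_r\le\int\|x\|^r\,d|\Xi| .$$

**Lemma 1.** *Suppose $\iint e^{\|x\|\|x'\|}d|\Xi|\,d|\Xi|<\infty$, and $W$ is a centred law with $\int\|x\|^2dW\le1$. Then*
$$\int\frac{(\Xi*g)^2}{W*g}\le2\int\frac{(\Xi*g)^2}{g}=2\iint e^{\langle x,x'\rangle}d\Xi\,d\Xi=2\sum_{r\ge0}\frac{\|\Xi\|_r^2}{r!}.$$

**Proof.** We have $g(y-x)/g(y)=\exp(\langle y,x\rangle-\|x\|^2/2)$. Jensen's inequality gives $W*g\ge e^{-1/2}g$. The equalities follow by integrating over $y$ and expanding the exponential. $\square$

The next lemma matches further moments by adding rare changes under both hypotheses. The changes added to the random walk must not depend on the walk, and the lemma ensures this. Write $\hat X(z)=\int e^{z^Tx}dX$, and let $|x|_0$ be the number of non-zero coordinates of $x$.

We use two standard inequalities.

- *Khintchine's inequality in Hilbert space.* For independent random signs or standard normals $\varsigma_i$, and $r\ge2$, we have $(\mathrm E\|\sum\varsigma_ix_i\|^r)^{1/r}\le(r\sum\|x_i\|^2)^{1/2}$.
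- *A consequence of V. A. Markov's coefficient bound* (Natanson 1964). A polynomial $P$ of degree at most $L$ satisfies $|P^{(r)}(0)|\le L^r\max_{[-1,1]}|P|$.

**Lemma 2.** *Suppose $\|e_t\|\le1$ for all $t$. Let $W$ be a centred Gaussian law, and $(X_\xi)$ a measurable family of compactly supported laws with the same moments as $W$ up to order three. Write $\log\hat X_\xi(z)=\sum_\beta c_\beta(\xi)z^\beta$. Suppose that, for some $0<p\le1$ and $\gamma>0$, and all $r\ge2$,*
$$\sum_{|\beta|=r}\sup_\xi|c_\beta(\xi)|\le p\gamma^r,\qquad\sup_\xi\int\|x\|^rdX_\xi\le p(\gamma\sqrt r)^r .$$
*Let $L\ge3$ be an integer with $\gamma^2L$ below a small absolute constant. Then there are laws $\Gamma$ and $\Gamma_\xi\le2\Gamma$, with $\Gamma$ not depending on $\xi$, such that*
$$\int|x|_0\,d\Gamma\le Cp\gamma^4L^2,\qquad\chi^2(X_\xi*\Gamma_\xi*G\,\|\,W*\Gamma*G)\le C(p\gamma^4L^2)^2e^{-L}.$$
*If $L=3$, both laws equal the point mass at zero, $\iota$.*

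**Proof.** As formal power series,
$$\hat W/\hat X_\xi=\exp\Big(-\sum_{|\beta|\ge4}c_\beta(\xi)z^\beta\Big)=1+\sum_{|\beta|\ge4}u_\beta(\xi)z^\beta .$$
Let $\bar u_\beta=\sup_\xi|u_\beta(\xi)|$. Replace each $-c_\beta$ by $\sup_\xi|c_\beta|$ and set every coordinate of $z$ to $1/(2\gamma)$. This gives $\sum_\beta\bar u_\beta(2\gamma)^{-|\beta|}\le e^{p/8}-1\le p$. Hence $\sum_{|\beta|=r}\bar u_\beta\le p(2\gamma)^r$.

We represent each monomial by a signed measure on sparse vectors. Let $4\le r\le L$. By Markov's bound and the Hahn–Banach theorem, there is a signed measure $\kappa_r$ on $[-1,1]$, of total variation at most $L^r$, with $\int P\,d\kappa_r=P^{(r)}(0)$ for all $P$ of degree at most $L$.

Put $B=\sqrt L/4$. For $z^\beta=z_{t_1}\cdots z_{t_r}$ and $\varsigma\in\{-1,1\}^r$, let $\kappa_{\beta,\varsigma}$ be the image of $\kappa_r$ under $u\mapsto u(B/r)\sum_i\varsigma_ie_{t_i}$. Define
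$$\pi_\beta=\frac{(r/B)^r}{2^r\,r!}\sum_\varsigma\varsigma_1\cdots\varsigma_r\,\kappa_{\beta,\varsigma}.$$
By the polarisation identity, $\hat\pi_\beta(z)$ agrees with $z^\beta$ up to degree $L$. The measure $\pi_\beta$ is supported where $\|x\|\le B$ and $|x|_0\le r$, and has total variation at most $(eL/B)^r=(4e\sqrt L)^r$.

Set $\pi^\xi=\sum u_\beta(\xi)\pi_\beta$ and $\bar\pi=\sum\bar u_\beta|\pi_\beta|$, with sums over $4\le|\beta|\le L$. Let $b$ be the mass of $\bar\pi$. Both $b$ and $\int|x|_0\,d\bar\pi$ are at most
$$p\sum_{r\ge4}r(8e\gamma\sqrt L)^r\le Cp\gamma^4L^2\le\tfrac12 .$$
Now define
$$\Gamma=(1-b)\sum_{j\ge0}\bar\pi^{*j},\qquad\Gamma_\xi=\Gamma*(\iota+\pi^\xi).$$
Since $|\Gamma*\pi^\xi|\le\Gamma*\bar\pi\le\Gamma$ and $\hat\pi^\xi(0)=0$, the measure $\Gamma_\xi$ is a probability law bounded by $2\Gamma$. Subadditivity of $|x|_0$ gives $\int|x|_0\,d\Gamma\le(1-b)^{-1}\int|x|_0\,d\bar\pi$, which is the first claim.

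The signed measure $\Xi=X_\xi*(\iota+\pi^\xi)-W$ has vanishing moments up to order $L$. The two densities being compared differ by $\Gamma*\Xi*g$. By Cauchy–Schwarz,
$$\frac{(\Gamma*\Xi*g)^2}{\Gamma*W*g}\le\Gamma*\frac{(\Xi*g)^2}{W*g},$$
so it is enough to apply Lemma 1 to $\Xi$. We have $\int\|x\|^2dW\le2p\gamma^2$. The Khintchine and Minkowski inequalities then give, for $r\ge2$,
$$\int\|x\|^rd|\Xi|\le2p(\gamma\sqrt{2r})^r+b(B+\gamma\sqrt r)^r .$$
For $r>L$ we have $B\le\sqrt r/4$. Using $r!\ge(r/e)^r$ and $\gamma\le1/10$, the right side is at most $C(p\gamma^4+b)e^{-r/2}\sqrt{r!}$. This verifies the integrability condition of Lemma 1, and summing over $r>L$ proves the second claim. $\square$

### C.3 Proof of part (ii)

Scale the data so that $\sigma_\nu=2$, which gives $\Sigma_{\mathsf{AR}}\succeq I$. Adding the same independent Gaussian vector under both hypotheses cannot increase total variation. So, after renaming $4\Delta$ as $\Delta$, it suffices to treat unit white noise and step variances $q$ and $q+\Delta$. Below, constants $C$ depend on $\alpha$ but not on the constant $c$ in $\Delta\le cR$.

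The matrix with entries $\min(t,t')$ has eigenvalues
$$\lambda_j=\Big\{4\sin^2\frac{(2j-1)\pi}{4n+2}\Big\}^{-1}\le\frac{3n^2}{j^2}.\tag{7}$$

*Case 1: $m\le300\sqrt N/\alpha$.* Here $N\le C(1+n\sqrt q)$ and $R\le CN^{3/2}/n^2$. Take $f=0$ under both hypotheses. The Kullback–Leibler divergence is at most
$$\frac14\sum_j\Big(\frac{\Delta\lambda_j}{1+q\lambda_j}\Big)^2\le\frac{C\Delta^2n^4}{(1+n\sqrt q)^3}\le Cc^2,$$
and Pinsker's inequality gives the result.

In the other two cases $m>300\sqrt N/\alpha$. We extend the series to $M$ blocks of length $h$, start the signal from 0, and reveal the noise at the end of each block. This can only increase total variation. For each block we then see the total increment exactly, and the first $h-1$ partial sums of the increments with unit noise. Our priors will make the blocks independent.

*Case 2: $n\sqrt q\le m$.* Remove the common walk of step variance $q$. Take $M=\lfloor\alpha m/112\rfloor$ and $h=\lceil n/M\rceil$. Given the total $\xi$, subtract $\xi\mathbf 1/h$ from the increments, and identify a zero-sum vector with its first $h-1$ coordinates. This gives a Gaussian shift experiment with $\|e_t\|^2\le h$.

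Let $W$ be the law of the centred increments of the walk, which does not depend on $\xi$. Let $X_\xi$ be the corresponding law for the imitation of Section 3. Their moments agree to order three by Proposition 1. For $r\ge2$, the degree $r$ part of $\log\hat X_\xi$ is $\sum x_i^r$ times that of
$$\log\Big\{1+h^{-1}\sum_{t<h}(e^{z_t}-1)\Big\}.$$
With its coefficients replaced by their absolute values, this series is at most $-\log(2-e^{1/3})<1$ at $z_t\equiv1/3$. Also $|\sum x_i^r|\le s^r$. So $\sum_{|\beta|=r}\sup_\xi|c_\beta(\xi)|\le(3s)^r$.

Symmetrisation and Khintchine's inequality give $\int\|x\|^rdX_\xi\le(2s\sqrt{hr})^r$. After multiplying the coordinates by $\sqrt h$, the two bounds required in Lemma 2 hold with $p=1$ and $\gamma=3h\sqrt\Delta$.

*Case 3: $n\sqrt q>m$.* Take $h=\lceil q^{-1/2}\rceil$, $M=\lceil n/h\rceil$ and $p=\alpha m/(8M)\le1$. Treat the common walk as part of $G$, so that a block is a Gaussian shift experiment in $\mathbb R^h$. A shift by $e_t$ can be produced by shifting each step of the common walk by $1/h$ and each noise term by at most 1. Hence $\|e_t\|^2\le1/(qh)+h\le2h$.

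Let $W=\mathcal N(0,\Delta I_h)$. The imitation $X$ now needs no index $\xi$. It is 0 with probability $1-p$, and otherwise $\pm xe_V$ with uniform sign and position, where $px^2=h\Delta$. It matches $W$ to order three, and
$$\log\hat X(z)=\log\Big\{1+ph^{-1}\sum_t(\cosh xz_t-1)\Big\}.$$
With absolute coefficients, this is at most $-\log\{1-p(\cosh1-1)\}\le p$ at $z_t\equiv1/x$. After rescaling, the two bounds in Lemma 2 hold with $\gamma=x\sqrt{2h}$.

*Completion of Cases 2 and 3.* In both cases $M\asymp N$, $h\asymp n/N$, $p\asymp m/N$ and $p\gamma^2\asymp h^2\Delta$. Take $L=3$ if $k\le\sqrt N$, and $L=\lceil3\log(e+k/\sqrt N)\rceil$ otherwise. Then $\Delta\le cR$ gives
$$\gamma^2L\le Cc,\qquad p\gamma^4L^2\le Cc^2(k+\sqrt N)/N,\qquad e^{-L}\le C(1+k/\sqrt N)^{-2}.$$
So Lemma 2 applies for small $c$.

Under the first hypothesis, let the increments of $f$ in each block be the imitation plus a draw from $\Gamma_\xi$. Under the second, let them be a draw from $\Gamma$, independent of the walk. In Case 2, $\xi$ has the same law under both. The $\chi^2$ divergences of the blocks sum to at most $Cc^4$, so the total variation distance is at most $Cc^2$.

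The imitations have at most $\alpha m/8$ changes in expectation. A draw $x$ from $\Gamma$ or $\Gamma_\xi$ adds at most $2|x|_0$ changes. In total these draws add none if $L=3$, and at most $Cc^2k$ in expectation otherwise. By Markov's inequality, conditioning the priors on $\mathcal F_m$ and $\mathcal F_k$ increases the distance by at most $\alpha/8+Cc^2$. Taking $c$ small completes the proof. $\square$

### C.4 Proofs of the corollaries

Write $R=R(q,m,k)$. Replacing $q$ by $q+\Delta$ increases $N$ by at most $n\sqrt\Delta$. As $\sqrt N\rho(N)$ is non-increasing and $R\le2N^2/n^2$,
$$R(q+\Delta,m,k)\le R\,\big(1+\sqrt{2\Delta/R}\big)^{3/2}.$$
This is less than $\Delta/C$ once $\Delta/R$ is large enough, so Corollary 1 follows from Theorem 1. For Corollary 2, take $k=m$ and $q\asymp1/n$ in Theorem 1, estimate $c_\eta$ by any point of $n\mathcal I$, and evaluate $nR$. $\square$

## D Proof of Theorem 2

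Scale the data so that $\sigma_\nu^2=2$. The step variance of the walk is then $\Delta\asymp\ell/n$. Put $N_*=(n/\ell)^{4/7}$. For $a<1/2$ the claim is that
$$m_n^*\asymp\max\big\{N_*,\sqrt{\ell N_*/\log n}\big\}.$$

### D.1 Tests

*The case $a>1/2$.* The contrasts $Z^1$ have variance $A\in[2,4]$ under the null, and $A+\Delta$ under the alternative. As $|1-e^{i\omega}|^2\le4|1-\phi e^{i\omega}|^2$, their covariance matrix is bounded uniformly in $\phi$.

Reject if $A\notin\mathcal V_1(T/\sqrt n)$, where $T\to\infty$ slowly. Since $m=o(n)$, Proposition 2 shows that the size tends to 0. Under the alternative $k=0$, so with probability tending to one the whole set lies within
$$C\{(m/n+T/\sqrt n)T/\sqrt n\}^{1/2}=o(\Delta)$$
of $A+\Delta$. Hence the power tends to 1.

*The case $a<1/2$.* Choose $h$ so that $M=M_h$ satisfies $M/N_*\to0$, slowly enough that $M\ge N_*/\log n$ and
$$m=o\big(\max\{M,\sqrt{\ell M/\log n}\}\big).\tag{8}$$
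Add independent $\mathcal N(0,\ell^2)$ variables to the $Z_j^h$. Under the null they then have a known variance $v\in[\ell^2,5\ell^2]$ and covariance matrix at most $5\ell^2I$. Let $D=D_v(1/\ell)$, $K=K_v(1/\ell)$ and
$$x=\frac{(2h^2+1)\Delta}{6\ell^2}\asymp\frac{N_*^{7/4}}{M^2}.$$
Then $x\to0$ and $M^{-1/2}=o(x^2)$. By (3), $D$ and $K$ are within $o_P(x^2)$ of their means under both hypotheses, uniformly in $f$. We reject if
$$D\ge x/2,\qquad K\le4x^2\qquad\text{and}\qquad\max_t|y_t-y_{t-1}|\le4\sqrt{\log n}.$$

Under the alternative, $\mathrm E(D)=1-e^{-x}$, and $\mathrm E(K)\le3x^2$ by (5). The differences are centred with variance at most 5. So the power tends to 1.

Under the null, let $\theta_j=\mathrm E(Z_j^h)$ and $u_j=1-\cos(\theta_j/\ell)$. Outside an event whose probability tends to 0 uniformly in $f$, rejection implies
$$\bar u\ge x/3,\qquad\overline{u^2}\le5x^2,\qquad\max_t|\delta_t|\le8\sqrt{\log n}.$$
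Cauchy–Schwarz then gives $m\ge M/45$. Hölder's inequality gives $\overline{u^{1/2}}\ge\bar u^{3/2}/(\overline{u^2})^{1/2}\ge c\sqrt x$. Now $u_j^{1/2}\le|\theta_j|/\ell$ and $\sum_j|\theta_j|\le\sqrt h\sum_t|\delta_t|$, so
$$8m\sqrt{\log n}\ge\sum_t|\delta_t|\ge c\,\ell M\sqrt{x/h}\asymp\sqrt{\ell M}.$$
These two lower bounds on $m$ contradict (8). Hence the size tends to 0.

### D.2 Imitations

For $a\ge3/4$, eventually $\mathcal F_m=\mathbb R^n$ and there is nothing to prove. Otherwise it suffices to construct an $f$ that lies in $\mathcal F_m$ with probability tending to one, as we can then condition on that event. We extend the series to a whole number of blocks, which at most doubles its length.

A signal $\mu$ with $\mu_0=0$ and increments $d_t$ satisfies
$$\mu^T\Sigma_{\mathsf{AR}}^{-1}\mu\le\tfrac12\sum_t(d_t+\mu_{t-1}/\ell)^2\le\sum_td_t^2+\ell^{-2}\sum_t\mu_t^2 .$$
Consider observing both a *level channel* $\mu+\mathcal N(0,\ell^2I)$ and an *increment channel* $d+\mathcal N(0,I)$, with independent noise. By the display, their generalised least squares estimate of $\mu$ has covariance at most $\Sigma_{\mathsf{AR}}$. Adding independent noise to it reproduces the law of $y_{1:n}$. So it suffices to bound total variation for the two channels.

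**The case $1/2<a<3/4$.** Choose $M\le n/2$ with $M/m_n^*\to\infty$ and $M/m\to0$. Use the imitation of Section 3 with $h=\lceil n/M\rceil$. It has $O_P(M)$ changes. Eventually $h\le\ell$ and $s^2\le n^{1/2-a}$. The largest $J$ is $O_P(\log n)$, so with probability tending to one, $Js^2\le1/10$ in every block.

Reveal the level noise at the block ends, and condition on the totals $\xi$, which have the same law under both hypotheses. Each block is then a Gaussian shift experiment in the centred increments, with
$$\langle x,x'\rangle=x^Tx'+\ell^{-2}(Sx)^TSx',$$
where $S$ forms partial sums. Define $X_\xi$ and $W$ as in Case 2 of Appendix C.3. Let $X,X'$ be independent draws from $X_\xi$, and let $\mathcal E$ be the event that they share a change position. Since $\sum|x_i|\le s\sqrt J$,
$$\|X\|^2\le2Js^2\le\tfrac15,\qquad|\langle X,X'\rangle|\le Js^2(\mathbb 1_{\mathcal E}+2/h),\qquad\Pr(\mathcal E)\le J^2/h .$$
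Hence
$$\sum_{r\ge4}\frac{\|X_\xi\|_r^2}{r!}\le\mathrm E\langle X,X'\rangle^4\le CJ^6s^8/h .$$

Let $\vartheta_i$ be the eigenvalues of the common covariance of $W$ and $X_\xi$ in this inner product. Then $\sum\vartheta_i\le1/5$ and $\sum\vartheta_i^2=\mathrm E\langle X,X'\rangle^2$, so
$$\sum_{r\ge4}\frac{\|W\|_r^2}{r!}=\prod_i(1-\vartheta_i^2)^{-1/2}-1-\tfrac12\sum_i\vartheta_i^2\le C\Big(\sum_i\vartheta_i^2\Big)^2\le C\,\mathrm E\langle X,X'\rangle^4 .$$
Apply Lemma 1 to $X_\xi-W$. The conditional $\chi^2$ divergences of the blocks sum to
$$O_P(Ms^8/h)=O_P(n^{4a-1}/M^2)=o_P(1).$$
So the total variation distance tends to 0.

**The case $a<1/2$.** Take $h$ a power of two such that $M=\lceil n/h\rceil$ satisfies $M/N_*\to\infty$, slowly enough that $M\le N_*\log n$ and $M+\sqrt{\ell M/\log n}=o(m)$. Let $f^0$ be the imitation of Section 3.

Divide the blocks into cells whose length $h'\asymp\ell n^{1/20}$ is a power of two. This is possible as $h/\ell\ge cn^{3/14}/\log n$. For cell $j$, let $z_j$ and $T_j$ be the sums of $x_i$ and of $|x_i|$ over the changes placed in it. As $\sum|x_i|\le s\sqrt J$ in each block and $s^2\asymp\ell/M$,
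$$\sum_jT_j=O_P(\sqrt{\ell M}),\qquad\sum_jT_j^2=O_P(\ell),\qquad\sum_jT_j^4=O_P(\ell^2/M).\tag{9}$$

Put $b^2=(\log n)/80$, and let $n_j\ge1$ be the smallest power of two with $|z_j|\le n_jb$. By (9), all $n_j\le h'$ with probability tending to one. Split cell $j$ into $n_j$ equal parts, and put a change of size $z_j/n_j$ at an independent uniform position in each part. This defines $f$. Its number of changes is at most
$$\sum_{j:z_j\ne0}(1+2T_j/b)=O_P\big(M+\sqrt{\ell M/\log n}\big)=o_P(m).$$

Let $\mathcal G$ record the sizes $x_i$ and the cells containing them. Given $\mathcal G$, both $f$ and $f^0$ have the same mean, $\bar f$, whose increments equal $z_j/h'$ throughout cell $j$.

Write $[\mu,\mu']$ for the law of the data when the level channel carries $\mu$ and the increment channel carries the increments of $\mu'$. We show that consecutive laws in the list
$$[f,f],\qquad[\bar f,0],\qquad[f^0,0],\qquad[\tilde\eta,0],\qquad[\tilde\eta,\tilde\eta]$$
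are at total variation distance $o(1)$.

*First and second pairs.* Condition on $\mathcal G$. Let $U=f-\bar f$, let $d$ be the increments of $f$, and use primes for a conditionally independent copy. By the identity in Lemma 1, one plus the $\chi^2$ divergence of $[f,f]$ from $[\bar f,0]$ equals
$$\mathrm E\exp(\ell^{-2}U^TU'+d^Td').$$
The process $U$ is centred, independent across cells, and bounded by $T_j$ in cell $j$. Hoeffding's lemma and (9) give
$$\log\mathrm E\exp(2\ell^{-2}U^TU')\le2h'^2\ell^{-4}\sum_jT_j^4=O_P(n^{1/10}/M)=o_P(1).\tag{10}$$
Each part of cell $j$ independently contributes $(z_j/n_j)^2\le b^2$ to $d^Td'$ with probability $n_j/h'$, and zero otherwise. So
$$\log\mathrm E\exp(2d^Td')\le2e^{2b^2}\sum_jz_j^2/h'=O_P(n^{-1/40}).$$
Cauchy–Schwarz now deals with the first pair. The bound (10) also holds for $U=f^0-\bar f$, which deals with the second.

*Third pair.* Only the level channel differs. Divide it by $\ell$ and use Case 2 of Appendix C.3 with $L=3$ and $\gamma=3h\sqrt\Delta/\ell$. The $\chi^2$ divergences of the blocks sum to at most $CM\gamma^8\asymp(N_*/M)^7\to0$.

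*Fourth pair.* The level data $Y$ have the same law in both cases. Given $Y$, the steps $\eta$ of the walk are Gaussian with covariance at most $\Delta I$. So the Kullback–Leibler divergence of $[\tilde\eta,\tilde\eta]$ from $[\tilde\eta,0]$ is at most $Cn\Delta^2+\frac12\mathrm E|\mathrm E(\eta\mid Y)|^2$. By (7),
$$\mathrm E|\mathrm E(\eta\mid Y)|^2=\Delta\sum_j\frac{\Delta\lambda_j}{\ell^2+\Delta\lambda_j}\le C\Delta(1+n\sqrt\Delta/\ell)=O(\sqrt\Delta).$$
Finally, $n\Delta^2\asymp n^{2a-1}\to0$ because $a<1/2$. $\square$
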